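# How Often Can Smoothing Change the Selected Model in Function-on-Scalar Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the model selected by the *Adaptive Function-on-Scalar Smoothing Elastic Net*, AFSSEN, depends on its smoothing parameter. AFSSEN has one penalty for selection and another for smoothness, so that the two can be tuned separately. Among full rank designs, we show that this separation is exact only for orthogonal ones. For any other design and any kernel of infinite rank, smoothing alone can change the selected model infinitely often. When all correlations are nonzero, however small, it can run through any prescribed sequence of models that share a predictor. With $I$ predictors, the change points can accumulate to order type $\omega^{I-1}$, and no further. Gaussian errors remove this behavior: for $N$ subjects and designs with small total correlation $\mu$, the worst-case expected number of changes is of order $\mu IN\lambda_H^2$, where $\lambda_H$ is the sparsity parameter. With $m$ basis functions, the worst-case number is of order $m^{I-1}$.

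## 1 Introduction

Studies with a functional outcome and many scalar predictors pose two tasks: choosing the predictors and smoothing their coefficient functions. The Function-on-Scalar LASSO, FSL (Barber et al., 2017), and its adaptive version (Fan and Reimherr, 2017) address the first. FLAME (Parodi and Reimherr, 2018) handles both with one penalty. Mirshani and Reimherr (2019) introduced AFSSEN to give each task its own tuning parameter; a penalty of the same form is mentioned for additive models by Meier et al. (2009, Remark 1). In this paper, we hold the sparsity parameter of AFSSEN fixed and ask what the smoothing parameter can do to the selected model.

For scalar outcomes, such questions have finite answers. The LASSO path is piecewise linear (Efron et al., 2004). Following an exponential lower bound for support vector machines (Gärtner et al., 2012), Mairal and Yu (2012) showed that it has $(3^I+1)/2$ segments in the worst case. Li and Singer (2018) proved a polynomial bound under Gaussian perturbation of the design. Grasmair et al. (2017) studied how supports tile the parameter plane for a related two-penalty method. Closest to our question, Balcan et al. (2022) showed that the elastic net changes its support only along $I3^I$ algebraic curves, each of degree at most $I$ in the ridge parameter. Finite dimensional group penalties are also semialgebraic, a structure exploited by Vaiter et al. (2017).

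The obstacle to extending these results is that the AFSSEN smoothing penalty is an unbounded quadratic form. The estimate need not be analytic in a coefficient's norm at zero, which is exactly where that predictor enters the model. We show that this permits changes to accumulate, accumulation points to accumulate, and so on, and we find the exact depth of this nesting. The phenomenon resembles the iterated Fuller singularities of optimal control (Boarotto and Sigalotti, 2019). We are not aware of an earlier instance for a standard penalized regression estimator. From Mairal and Yu (2012) we borrow the plan of adding predictors one at a time, and from Li and Singer (2018) the use of reduced problems that are independent of part of the randomness.

Section 2 sets up the problem and Section 3 states the main results. Section 4 treats finite bases and consequences for computation, and Section 5 concludes. Proofs are in the supplementary material.

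## 2 Background and Methodology

Let $\mathbb H$ be an infinite dimensional real separable Hilbert space with norm $\|\cdot\|$. Let $K$ be a positive definite trace class operator with eigenvalues $\theta_j$, orthonormal eigenbasis $v_j$, and Cameron–Martin space $\mathbb K=K^{1/2}(\mathbb H)$. As in Mirshani and Reimherr (2019), $L$ is an operator with $Lv_j=\eta_jv_j$. Writing $a_j=\eta_j^2/\theta_j$, the roughness of $h\in\mathbb H$ is
$$\|h\|_a^2=\sum_j a_j\langle h,v_j\rangle^2\in[0,\infty],$$
which equals $\|L(h)\|_{\mathbb K}^2$ on $\mathbb K$. Given $\mathbf Y\in\mathbb H^N$ and $\mathbf X\in\mathbb R^{N\times I}$ with $I\ge2$, the AFSSEN estimate minimizes over $\mathbb H^I$
$$\frac1{2N}\|\mathbf Y-\mathbf X\beta\|^2+\frac{\lambda_K}2\sum_{i=1}^I\|\beta_i\|_a^2+\lambda_H\sum_{i=1}^Iw_i\|\beta_i\|.\tag{1}$$
Put $\Sigma=N^{-1}\mathbf X^\top\mathbf X$ and $\mu=\max_i\sum_{l\ne i}|\Sigma_{il}|$. The following is assumed throughout.

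**Assumption 1.** The columns are standardized, $\Sigma_{ii}=1$. The sequence $a_j$ is unbounded. Either $\inf_ja_j>0$ or $\Sigma$ is positive definite.

When $L$ is the identity, the conditions on $a_j$ hold for every $K$. This includes all Matérn kernels and the Gaussian kernel.

We consider two kinds of weights. *Fixed weights* are given positive numbers, and unit weights give the nonadaptive estimator. *FSL weights*, used in the theory of Mirshani and Reimherr (2019), are $w_i=1/\|\tilde\beta_i\|$. Here $\tilde\beta$ minimizes (1) with $\lambda_K=0$, unit weights and a given sparsity parameter $\tilde\lambda\ge0$, and predictors with $\tilde\beta_i=0$ are deleted. Neither kind depends on $\lambda_K$.

Fix $\lambda_H>0$ and write $t=\lambda_K$. The *smoothing path* is $t\mapsto\hat\beta(t)$ for $t>0$, and the selected model is $\hat S(t)=\{i:\hat\beta_i(t)\ne0\}$. A *knot* is a point $t>0$ with no neighborhood on which $\hat S$ is constant. The set $Z$ of knots is closed in $(0,\infty)$. Put $Z^{(0)}=Z$, and let $Z^{(r+1)}$ be the set of accumulation points of $Z^{(r)}$ in $(0,\infty)$.

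## 3 Theoretical Properties

We first determine which models smoothing can select.

**Theorem 1.** *Suppose $\Sigma$ is positive definite.*

1. *If $\Sigma$ is diagonal, then $\hat S(t)$ does not depend on $t$.*
2. *Let $S_1,S_2,\dots$ be any sets with $1\in S_n\subseteq\{k:\Sigma_{1k}\neq0\}$. For any fixed weights, and also for FSL weights, there are responses $\mathbf Y$ and values $t_1>t_2>\dots\to0$ such that*
$$\hat S(t_n)=S_n\qquad\text{for all }n.$$
3. *Take unit weights and suppose $\mu<1/2$. Then the sets $\hat S(t)$ are all empty or have a common element. Moreover, for fixed $t$, the selected model can only grow as $\lambda_H$ decreases.*

Parts 1 and 2 give a dichotomy: either smoothing never affects selection, or it can do so infinitely often. When $\mu<1/2$, the weights are one, and $\Sigma$ has no zero entry, parts 2 and 3 give a complete description. A sequence of nonempty models occurs along some smoothing path if and only if the models have a common element. For these designs the sparsity parameter changes the model at most $I$ times, while the smoothing parameter can visit $2^{I-1}$ different models infinitely often each.

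Any finite part of the pattern in part 2 persists under small perturbations of $\mathbf Y$. With unit weights and $\inf_j a_j>0$, part 2 also extends to $I>N$. It suffices that the $S_n$ lie in a set $\mathcal A$ of linearly independent columns satisfying the irrepresentable condition $\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}\|_{op}<1$ of Mirshani and Reimherr (2019).

Our main structural result describes how complicated $Z$ can be. Recall that $\omega^r$ is the order type of $\mathbb N^r$ in lexicographic order.

**Theorem 2.**

1. *For every design, all responses and all weights, $Z$ is countable and $Z^{(I-1)}=\emptyset$. Hence a set of knots that is well ordered in decreasing order has order type at most $\omega^{I-1}$.*
2. *Let $\Sigma$ be positive definite and tridiagonal, with $\Sigma_{k,k+1}\ne0$ for all $k<I$. For any fixed weights, and also for FSL weights, there are responses for which $Z^{(I-2)}$ is infinite and $Z$ contains a set of decreasing order type $\omega^{I-1}$.*

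Each additional predictor thus allows exactly one more level of accumulation. The correlations in part 2 may be arbitrarily small.

These examples place predictors exactly at their selection thresholds, so it is natural to ask how much survives random errors.

**Assumption 2.** The responses are $Y_n=\sum_iX_{ni}\beta_i^\star+\varepsilon_n$, where the $\varepsilon_n$ are i.i.d. centered Gaussian elements of $\mathbb H$. Their covariance $C$ has leading eigenvalues $\kappa_1\ge\kappa_2>0$. The weights are one, and $N\lambda_H^2\ge\operatorname{tr}(C)\log I$.

The last condition says that $\lambda_H$ is at least of the usual order $\sqrt{\log(I)/N}$.

**Theorem 3.** *Under Assumption 2, the following hold with absolute constants $D_1,D_2>0$.*

1. *If $\mu\le1/4$ and $\max_i\|\beta_i^\star\|\le R\lambda_H$, then*
$$\mathrm E|Z|\le D_1(1+R)^4\,\frac{\mu IN\lambda_H^2}{\sqrt{\kappa_1\kappa_2}}.$$
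2. *Let $\Sigma$ be block diagonal, with $\lfloor I/2\rfloor$ blocks of size two, each with correlation $\mu\in(0,1/4]$, and one block of size one if $I$ is odd. There is $\beta^\star\in\mathbb K^I$ with $\max_i\|\beta_i^\star\|\le3\lambda_H$ and*
$$\mathrm E|Z|\ge\frac14\Big\lfloor\frac I2\Big\rfloor\Big\lfloor D_2\frac{\mu N\lambda_H^2}{\operatorname{tr}(C)}\Big\rfloor .$$

For fixed $C$ and $R\ge3$, the two bounds match in $\mu$, $I$, $N$ and $\lambda_H$ once $\mu N\lambda_H^2$ exceeds a constant. The upper bound covers the whole range $0<\lambda_K<\infty$, does not depend on the kernel, and vanishes for orthogonal designs.

## 4 Implementation

In practice, the responses are expanded in finitely many eigenfunctions of $K$. The nesting of Theorem 2 then appears as the degree of a polynomial.

**Theorem 4.** *If the responses lie in the span of $m$ of the $v_j$, then*
$$|Z|\le2I^2(16Im)^{I-1}.$$
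*For the designs and weights of Theorem 2, part 2, and every $m\ge8I$, there are $m$ eigenfunctions and responses in their span with*
$$|Z|\ge\big(m/(4I)\big)^{I-1}.$$

The algorithm of Mirshani and Reimherr (2019) takes $\lambda_K$ from a short grid. For each value, it decreases $\lambda_H$ until a *kill switch* reports too many active predictors. For the nonadaptive step with $\mu<1/2$, Theorem 1 shows that this rule discards no sparser model. The same rule applied to $\lambda_K$ would not be valid, and selecting the same model at two values of $\lambda_K$ does not imply selecting it between them.

## 5 Conclusion

We have characterized the full rank designs for which AFSSEN separates smoothing from selection, and found the exact ordinal complexity of its smoothing path. We also obtained matching orders for the number of knots under discretization and under Gaussian errors. The predictors that enter and leave in our examples are near their thresholds, so there is no conflict with selection consistency for strong signals.

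Three limitations remain. The infinite examples use rough responses, which the model permits. The upper bound of Theorem 3 assumes $\mu\le1/4$, and hence $I\le N$. Its lower bound uses signals that are bounded in $\mathbb H$ but not uniformly in $\mathbb K$, and a bound in $\mathbb K$ may reduce the rate.

## References

Balcan, M.-F., M. Khodak, D. Sharma, and A. Talwalkar (2022). Provably tuning the ElasticNet across instances. arXiv:2207.10199.

Barber, R. F., M. Reimherr, and T. Schill (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. *Electronic Journal of Statistics 11*.

Boarotto, F. and M. Sigalotti (2019). Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. *Annales de l'Institut Henri Poincaré C 36*.

Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *Annals of Statistics 32*.

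Fan, Z. and M. Reimherr (2017). High-dimensional adaptive function-on-scalar regression. *Econometrics and Statistics 1*.

Gärtner, B., M. Jaggi, and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry 3*.

Grasmair, M., T. Klock, and V. Naumova (2017). Adaptive multi-penalty regularization based on a generalized Lasso path. arXiv:1710.03971.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly 104*.

Li, Y. and Y. Singer (2018). The well tempered Lasso. arXiv:1806.03190.

Mairal, J. and B. Yu (2012). Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

Meier, L., S. van de Geer, and P. Bühlmann (2009). High-dimensional additive modeling. *Annals of Statistics 37*.

Mirshani, A. and M. Reimherr (2019). Adaptive function-on-scalar regression with a smoothing elastic net. arXiv:1905.09881.

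Morgan, A. and A. Sommese (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation 24*.

Parodi, A. and M. Reimherr (2018). Simultaneous variable selection and smoothing for high-dimensional function-on-scalar regression. *Electronic Journal of Statistics 12*.

Vaiter, S., C. Deledalle, J. Fadili, G. Peyré, and C. Dossal (2017). The degrees of freedom of partly smooth regularizers. *Annals of the Institute of Statistical Mathematics 69*.

## Supplementary Material

Put $\lambda_i=\lambda_Hw_i$ and $z=N^{-1}\mathbf X^\top\mathbf Y\in\mathbb H^I$. Up to a constant, (1) is
$$Q_t(\beta)=\tfrac12\langle\beta,\Sigma\beta\rangle-\langle z,\beta\rangle+\tfrac t2\|\beta\|_a^2+\sum_i\lambda_i\|\beta_i\|.$$
If $\Sigma$ is positive definite, every $z$ arises, from $\mathbf Y=\mathbf X\Sigma^{-1}z$. We write $\beta_{ij}=\langle\beta_i,v_j\rangle$ and $\beta_{Sj}=(\beta_{ij})_{i\in S}$, and similarly for other vectors.

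Let $\beta^{(-k)}(t)$ minimize $Q_t$ subject to $\beta_k=0$, and define
$$p_k(t)=\sum_{l\ne k}\Sigma_{kl}\beta_l^{(-k)}(t),\qquad H_k(t)=\|z_k-p_k(t)\|^2-\lambda_k^2.$$
The first part of the next lemma is Lemma 1 of Mirshani and Reimherr (2019).

**Lemma 1.** *Let $t>0$.*

1. *The minimizer is unique. With $q_i=z_i-\sum_{l\ne i}\Sigma_{il}\beta_l$, it is characterized by the following alternative for each $i$. Either $\beta_i=0$ and $\|q_i\|\le\lambda_i$, or $\beta_i\ne0$ and $(1+T_i+ta_j)\beta_{ij}=q_{ij}$ for all $j$, where $T_i=\lambda_i/\|\beta_i\|$. Thus on its support $S$, with $T=\operatorname{diag}(T_i)$,*
$$(\Sigma_{SS}+T+ta_j)\beta_{Sj}=z_{Sj}.\tag{2}$$
2. *$k\in\hat S(t)$ if and only if $H_k(t)>0$.*
3. *The minimizer is locally Lipschitz in $t$. If $\Sigma$ is positive definite, it is Lipschitz in $z$ with constant $1/\sigma_{\min}(\Sigma)$.*

*Proof.* $Q_t$ is lower semicontinuous and strongly convex, and the stated alternative is its subgradient condition. By part 1, $\beta^{(-k)}$ is the minimizer exactly when $H_k\le0$, which gives part 2.

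Let $\beta,\beta'$ be the minimizers at $t<t'$, and put $\Delta=\beta-\beta'$. Adding the two strong convexity inequalities gives
$$\langle\Delta,\Sigma\Delta\rangle+t\|\Delta\|_a^2\le\tfrac12(t'-t)\|\Delta\|_a(\|\beta\|_a+\|\beta'\|_a).$$
Comparison with zero gives $t\|\beta\|_a^2\le\|\mathbf Y\|^2/N$, and likewise for $\beta'$. This proves the claim in $t$. The claim in $z$ follows from strong convexity. ∎

**Lemma 2.** *Let $J$ be an index set on which $a_j$ is unbounded, $B_0$ a finite index set, $d\le\infty$, and $\zeta_n>0$. There are disjoint blocks $B_n\subset J\setminus B_0$ of prescribed finite sizes, and numbers $s_1>s_2>\dots>0$, for $1\le n\le d$, such that*
$$s_n\le\zeta_n,\qquad s_na_j\le\zeta_n\ \text{ on }\bigcup_{l<n}B_l,\qquad s_na_j\ge1/\zeta_n\ \text{ on }\bigcup_{l\ge n}B_l.$$

*Proof.* Choose $s_1,B_1,s_2,B_2,\dots$ in that order. Each choice is subject to finitely many conditions, which are met by taking $s_n$ small or the $a_j$ large. ∎

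We will place the following coefficients on such blocks. For $0<\delta\le1/4$ and signs $\varsigma_n$, let
$$x_n=\delta^{2n},\quad y_n=\varsigma_n\delta^n\quad(1\le n\le d),\qquad x_0=\delta,\quad y_0=-\delta^{-1}\sum_{n\ge1}x_ny_n.\tag{3}$$
The two sequences are orthogonal and have norms at most $2\delta$. For $n\ge1$, put $\tau_n=\sum_{l\ge n}x_ly_l=-\sum_{l<n}x_ly_l$. Then
$$\tfrac12\delta^{3n}\le\varsigma_n\tau_n\le2\delta^{3n},\qquad\sum_{l\ge n}x_l^2\le2\delta^{4n}.\tag{4}$$

The next lemma reduces FSL weights to fixed weights.

**Lemma 3.** *Let $\Sigma$ be positive definite. Fix $\chi_1=1$ and $\chi_2,\dots,\chi_I\in\{1/2,1\}$. There are positive $\lambda_1,\dots,\lambda_I$ with the following property. Suppose*
$$z=\Sigma\beta^0+c,\quad\beta^0=(b,0,\dots,0),\quad\|b\|=1,\quad c_1=\lambda_1b,\tag{5}$$
*where the $c_i$ are mutually orthogonal and $\|c_i\|=\chi_i\lambda_i$. Then the FSL weights satisfy $\lambda_Hw_i=\lambda_i$ for all $i$.*

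*Proof.* For any positive $(\lambda_i)$, these conditions determine the Gram matrix of $z_1,\dots,z_I$. The FSL estimate lies in their span and is equivariant under linear isometries. Hence $\|\tilde\beta_i\|=R_i(\lambda_1,\dots,\lambda_I)$ for a continuous function $R_i$.

The optimality condition reads $\tilde\beta=\beta^0+\Sigma^{-1}c-\tilde\lambda\Sigma^{-1}u$ with all $\|u_l\|\le1$. Orthogonality and $(\Sigma^{-1})_{ii}\ge1$ give $R_i\ge\lambda_i/2-D$, where $D$ depends only on $\Sigma$ and $\tilde\lambda$.

Consider the cube $[\Lambda_0,\Lambda_1]^I$, choosing first $\Lambda_1$ large and then $\Lambda_0$ small. The function $\lambda_iR_i-\lambda_H$ is positive on the face $\lambda_i=\Lambda_1$ and negative on the face $\lambda_i=\Lambda_0$. Continuous functions with these signs on opposite faces have a common zero, by the Poincaré–Miranda theorem (Kulpa, 1997). ∎

Finally, we need a variation bound that is uniform over kernels. We write $\operatorname{TV}$ for total variation over $t\in(0,\infty)$.

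**Lemma 4.** *Suppose $\lambda_i=\lambda$ for all $i$, $\mu\le1/4$, and $\max_i\|z_i\|\le B$. Then for each $i$,*
$$\Big(\sum_j\sup_t\hat\beta_{ij}(t)^2\Big)^{1/2}\le\tfrac43B,\qquad\Big(\sum_j\operatorname{TV}(\hat\beta_{ij})^2\Big)^{1/2}\le2B(1+2B/\lambda)^2.$$

*Proof.* Let $F$ have entries $|\Sigma_{il}|$ off the diagonal and zeros on it, and put $G=\sum_{n\ge0}F^n$. The row sums of $G$ and $FG$ are at most $4/3$ and $1/3$. Absolute values and inequalities between vectors are taken coordinatewise.

By Lemma 1, $|\beta_{ij}|\le|q_{ij}|$. Hence $|q_{\cdot j}|\le|z_{\cdot j}|+F|q_{\cdot j}|$, and so $|q_{\cdot j}|\le\bar q_{\cdot j}:=G|z_{\cdot j}|$. Since $\|\bar q_i\|\le4B/3$, the first bound follows.

Put $r_i=\|\beta_i\|$, and work at a point where $\beta$ and all $r_i$ are differentiable; almost every $t$ is such a point. If $r_i=0$, then $r_i'=0$ and $\beta_i'=0$, and we set $u_i=0$. Otherwise let $u_i=\beta_i/r_i$ and $m_j=(1+T_i+ta_j)^{-1}$. Then
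$$|u_{ij}|=T_im_j|q_{ij}|/\lambda\le\bar q_{ij}/\lambda.$$
Differentiating $\beta_{ij}=m_jq_{ij}$ gives
$$\beta_{ij}'=m_jq_{ij}'-a_jm_j^2q_{ij}+T_im_ju_{ij}r_i'.\tag{6}$$

Multiply (6) by $u_{ij}$ and sum over $j$. The left side becomes $r_i'$, and the middle term contributes a nonpositive amount. Since $m_j\le(1+T_i)^{-1}\le1-T_im_j$, we obtain
$$(r_i')_+\le\sum_j|u_{ij}||q_{ij}'|.\tag{7}$$

Let $\phi_j(t)=a_j/(1+ta_j)^2$, whose integral over $(0,\infty)$ is at most one, and put $f_{ij}=\phi_j\bar q_{ij}+|u_{ij}||r_i'|$. By (6), $|\beta_{\cdot j}'|\le F|\beta_{\cdot j}'|+f_{\cdot j}$. Therefore
$$|\beta_{\cdot j}'|\le Gf_{\cdot j},\qquad|q_{\cdot j}'|\le FGf_{\cdot j}.$$
Substituting into (7) gives
$$(r_i')_+\le\sum_l(FG)_{il}\Big(\lambda^{-1}\sum_j\phi_j\bar q_{ij}\bar q_{lj}+|r_l'|\Big).$$

On a compact interval $[t_0,t_1]\subset(0,\infty)$, the number $W=\max_i\int|r_i'|$ is finite. Since $\int|r_i'|\le r_i(t_0)+2\int(r_i')_+$,
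$$W\le\tfrac43B+\tfrac23\Big(\frac{16B^2}{9\lambda}+W\Big).$$
Thus $1+W/\lambda\le(1+2B/\lambda)^2$, whatever the interval. Finally, $\int|\beta_{\cdot j}'|\le(1+W/\lambda)G\bar q_{\cdot j}$, and taking $\ell_2$ norms in $j$ gives the second bound. ∎

### Proof of Theorem 1

**Part 1.** Here $p_k=0$, so $H_k$ is constant.

**Part 2.** We treat fixed $\lambda_i$ and a sequence of length $d\le\infty$. Our data will have the form in Lemma 3, which then covers FSL weights.

**Step 1: The data.** Let $\mathcal N=\{k\ne1:\Sigma_{1k}\neq0\}$. Apply Lemma 2 with $\zeta_n=\delta^{4n}$ and blocks $B_n=\{j(k,n):k\in\mathcal N\}$, where $B_0$ also contains the indices of $I$ further eigenfunctions $f_1,\dots,f_I$. Put $t_n=s_n$.

For $k\in\mathcal N$, choose signs such that $\Sigma_{1k}\varsigma_n^k>0$ exactly when $k\in S_n$. Let $x^k,y^k\in\mathbb H$ have the corresponding coefficients (3) on $v_{j(k,0)},v_{j(k,1)},\dots$. Define $z$ by (5), with
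$$b=\sum_{k\in\mathcal N}x^k+\pi_1f_1,\qquad c_k=y^k+\pi_kf_k\quad(k\in\mathcal N),$$
and $c_k=\lambda_kf_k/2$ for the remaining $k\ne1$. For small $\delta$, we can choose $\pi_1,\pi_k>0$ so that $\|b\|=1$ and $\|c_k\|=\lambda_k$ on $\mathcal N$. The $c_i$ are mutually orthogonal. Below, implied constants depend only on $\Sigma$ and $(\lambda_i)$.

**Step 2: The estimate is close to $\beta^0$.** Fix $t=t_n$. Let $\beta$ be either $\hat\beta(t)$ or $\beta^{(-k)}(t)$ with $k\neq1$, and put $\Delta=\beta-\beta^0$. We have the identity
$$Q_0(\beta)-Q_0(\beta^0)=\tfrac12\langle\Delta,\Sigma\Delta\rangle+\sum_i\big(\lambda_i\|\beta_i\|-\langle c_i,\beta_i\rangle\big),$$
and every term of the last sum is nonnegative.

Let $b'$ be the projection of $b$ on the blocks $B_l$ with $l<n$. By (4), $\|b-b'\|^2=1-\|b'\|^2=O(\delta^{4n})$. Comparing $\beta$ with $(b',0,\dots,0)$ gives
$$\tfrac12\langle\Delta,\Sigma\Delta\rangle\le\tfrac12\|b-b'\|^2+\lambda_1(\|b'\|-\|b'\|^2)+\tfrac t2\|b'\|_a^2=O(\delta^{4n}).$$
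Hence $\|\Delta\|=O(\delta^{2n})$. For small $\delta$, it follows that $\beta_1\ne0$ and $T_1=\lambda_1+O(\delta^{2n})$. In particular, $1\in\hat S(t_n)$.

**Step 3: The sign of $H_k$.** Take $\beta=\beta^{(-k)}(t_n)$. Then $z_k-p_k=c_k-\sum_i\Sigma_{ki}\Delta_i$. If $k\notin\mathcal N$, this has norm less than $\lambda_k$ for small $\delta$, so $k$ is not selected. If $k\in\mathcal N$, then $\langle c_k,b\rangle=0$ gives
$$H_k(t_n)=-2\langle c_k,p_k\rangle+O(\delta^{4n}).\tag{8}$$

Let $S$ be the support of $\beta$ and $e_1\in\mathbb R^S$ the coordinate vector of predictor 1. Put $M=\Sigma_{SS}+T$ and $g=\Sigma_{S1}+\lambda_1e_1$. At $j=j(k,l)$ we have $z_{Sj}=x_lg$, while $z_S$ has no component along $f_k$. By (2),
$$\langle c_k,p_k\rangle=\sum_lx_ly_l\,\phi(t_na_{j(k,l)}),\qquad\phi(s)=\Sigma_{kS}(M+s)^{-1}g.$$

Since $M\succeq\sigma_{\min}(\Sigma)$, we have $\phi(s)-\phi(0)=O(s)$ and $\phi(s)=O(1/s)$. Since $g=Me_1-(T_1-\lambda_1)e_1$, we also have $\phi(0)=\Sigma_{k1}+O(\delta^{2n})$. Splitting the sum at $l=n$ and using Lemma 2 and (4),
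$$\langle c_k,p_k\rangle=-\phi(0)\tau_n+O(\delta^{4n})=-\Sigma_{k1}\tau_n+O(\delta^{4n}).$$
By (8), $H_k(t_n)=2\Sigma_{k1}\tau_n+O(\delta^{4n})$. Because $|\tau_n|\ge\delta^{3n}/2$, one small $\delta$ gives $H_k(t_n)$ the strict sign of $\Sigma_{k1}\varsigma_n^k$ for all $k\in\mathcal N$ and all $n$. Lemma 1 yields $\hat S(t_n)=S_n$. Strictness gives the stability of finite patterns under perturbation.

For the extension to $I>N$, apply the construction to the columns in $\mathcal A$, with $\mathbf Y=\mathbf X_{\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}z_{\mathcal A}$. For $k\notin\mathcal A$,
$$q_k=\Sigma_{k\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}c+O(\delta^{2n}).$$
The $c_i$ are orthogonal with norms at most $\lambda_H$, so $\|q_k\|<\lambda_H$ for small $\delta$. These predictors are therefore not selected.

**Part 3.** Put $e=\max_i\|z_i\|-\lambda_H$. If $e\le0$, then $\hat\beta(t)=0$ for all $t$. Otherwise, let $r=\max_i\|\hat\beta_i(t)\|$. Lemma 1 gives $\|\hat\beta_i\|\le(\|q_i\|-\lambda_H)_+\le e+\mu r$, so $r\le e/(1-\mu)$. An index maximizing $\|z_i\|$ then has $\|q_i\|\ge\lambda_H+e-\mu r>\lambda_H$, and is selected at every $t$.

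Now fix $t$, and let $P_\lambda(q)$ minimize $\frac12\|h-q\|^2+\frac t2\|h\|_a^2+\lambda\|h\|$. This proximal map is nonexpansive. Its optimality condition shows that $P_{\lambda'}(q)=P_\lambda(q+(\lambda-\lambda')u)$ for some $\|u\|\le1$. Hence
$$\|P_\lambda(q)-P_{\lambda'}(q')\|\le\|q-q'\|+|\lambda-\lambda'|.$$
Each coordinate of $\beta^{(-k)}$ is therefore $(1-\mu)^{-1}$-Lipschitz in $\lambda_H$. So $p_k$ is Lipschitz with constant $\mu/(1-\mu)<1$, and $\|z_k-p_k\|-\lambda_H$ is strictly decreasing in $\lambda_H$. ∎

### Proof of Theorem 2

**Part 1.** If $\hat S$ is empty at one point, it is empty everywhere by Lemma 1. Otherwise, fix $t_0>0$ and put $S=\hat S(t_0)$.

Treat $t$ and $(T_i)_{i\in S}$ as free complex variables with positive real parts, and define $\beta_S(t,T)$ by (2). The matrices $M_j=\Sigma_{SS}+T+ta_j$ have inverses bounded by $1/\min_i\operatorname{Re}T_i$, uniformly in $j$. Hence the functions
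$$G_i=\sum_j\beta_{ij}^2-\frac{\lambda_i^2}{T_i^2}\quad(i\in S),\qquad H_k^S=\sum_j(z_{kj}-\Sigma_{kS}\beta_{Sj})^2-\lambda_k^2\quad(k\notin S)$$
are holomorphic. At the point corresponding to $\hat\beta(t_0)$, all $G_i$ vanish. For real $\xi\ne0$ and $u_j=(\xi_i\beta_{ij})_{i\in S}$, we have there
$$\xi^\top\frac{\partial G}{\partial T}\,\xi=2\sum_ju_j^\top(T^{-1}-M_j^{-1})u_j>0,$$
because $M_j\succ T$ by Assumption 1. The implicit function theorem gives an analytic solution $T(t)$ of $G=0$ near $t_0$.

For real $t$ near $t_0$, the vector $\beta_S(t,T(t))$ is the minimizer restricted to $S$. By continuity $\hat S(t)\supseteq S$, and by Lemma 1 equality holds exactly when $H_k^S(t,T(t))\le0$ for all $k\notin S$. Each of these analytic functions is positive, negative, or identically zero on a small interval on either side of $t_0$. So on each side, either $\hat S\equiv S$ or $\hat S\supsetneq S$ throughout.

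It follows that every knot close to $t_0$, other than $t_0$ itself, has a strictly larger model. A point at which all predictors are selected is not a knot. By induction,
$$t_0\in Z^{(r)}\ \Longrightarrow\ 1\le|\hat S(t_0)|\le I-1-r.$$
Hence $Z^{(I-1)}=\emptyset$. Each set $Z^{(r)}\setminus Z^{(r+1)}$ is discrete, so $Z$ is countable. Finally, a set of knots of decreasing order type greater than $\omega^{I-1}$ would have an initial segment of type $\omega^{I-1}$ with positive infimum. That infimum would belong to $Z^{(I-1)}$.

**Part 2.** We run the construction with $d=\infty$, and also with $d=2\ell$ finite for use in Theorem 4. Split the indices into $I-1$ classes, on each of which $a_j$ is unbounded.

Let $\beta^{[k]}(t)$ be the minimizer using only the first $k$ predictors, and let $U_k$ be the open set where $\beta_k^{[k]}(t)\ne0$. Since $\Sigma$ is tridiagonal, Lemma 1 gives
$$t\in U_{k+1}\iff\|z_{k+1}-\Sigma_{k,k+1}\beta_k^{[k]}(t)\|>\lambda_{k+1}.\tag{9}$$
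Call $[\alpha,\alpha']\subset(0,\infty)$, with $\alpha<\alpha'$, a *rise* of $U_k$ if $\alpha\notin U_k$ and $(\alpha,\alpha']\subset U_k$. Any interval whose left endpoint is outside $U_k$ and whose right endpoint is inside contains a rise.

**Step 1: Two predictors.** Apply the construction for Theorem 1, part 2, within the first class, to predictors 1 and 2. Take $S_n=\{1,2\}$ for odd $n$ and $S_n=\{1\}$ for even $n$. Each interval $[t_{2i},t_{2i-1}]$ contains a rise of $U_2$.

**Step 2: Adding a predictor.** Suppose $z_1,\dots,z_k$ have been built from the first $k-1$ classes, together with a family of disjoint rises of $U_k$. Suppose also that $z_k$ has a component $\pi_kf_k$, with $\pi_k>0$, along an eigenfunction absent from $z_1,\dots,z_{k-1}$. This holds for $k=2$.

Put $\rho=\Sigma_{k,k+1}$, and choose signs such that $\rho\varsigma_n>0$ exactly for odd $n$. Apply Lemma 2 within class $k$, with blocks $B_n=\{j(n)\}$ and $\zeta_n=\vartheta\delta^{4n}$, where $0<\vartheta\le1$ and $2\delta<\min(\pi_k,\lambda_{k+1})$. Reserve one more eigenfunction $f_{k+1}$ from this class. Let $x,y$ have the coefficients (3) on the $v_{j(n)}$.

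Replace the component $\pi_kf_k$ of $z_k$ by $x+(\pi_k^2-\|x\|^2)^{1/2}f_k$, and set
$$z_{k+1}=y+\pi_{k+1}f_{k+1},\qquad\|z_{k+1}\|=\lambda_{k+1},\quad\pi_{k+1}>0.$$
By (2), $\beta^{[k-1]}$ involves only eigenfunctions present in $z_1,\dots,z_{k-1}$. So (9) shows that the replacement leaves $U_k$ unchanged.

**Step 3: Oscillation inside a rise.** Let $[\alpha,\alpha']$ be one of the rises, and put $\gamma(t)=\|\beta_k^{[k]}(t)\|/\lambda_k=1/T_k$ on $(\alpha,\alpha']$. At $j=j(l)$, only $z_k$ has a nonzero coefficient among $z_1,\dots,z_k$. Taking a Schur complement in (2) gives
$$\beta_{kj}^{[k]}=\frac{x_l}{1/\gamma+ta_j+\iota_j},\qquad0\le\iota_j\le1.$$
This differs from $\gamma x_l/(1+\gamma ta_j)$ by at most $\gamma^2|x_l|$. Let
$$H=\|z_{k+1}-\rho\beta_k^{[k]}\|^2-\lambda_{k+1}^2=-2\rho\langle y,\beta_k^{[k]}\rangle+\rho^2\lambda_k^2\gamma^2.$$
Since $|\rho|\le1$ and $\sum_l|x_ly_l|\le1$,
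$$\Big|\frac H\gamma+2\rho\sum_l\frac{x_ly_l}{1+\gamma ta_{j(l)}}\Big|\le(2+\lambda_k^2)\gamma.$$
At a point where $t\gamma(t)=s_n$, Lemma 2 therefore gives
$$|H/\gamma-2\rho\tau_n|\le\vartheta\delta^{4n}\big(2+(2+\lambda_k^2)/\alpha\big).$$

The continuous function $t\gamma(t)$ tends to zero at $\alpha$ and is positive on $(\alpha,\alpha']$. Suppose that
$$s_n\le\alpha'\gamma(\alpha')\qquad\text{and}\qquad\vartheta\delta^n\big(2+(2+\lambda_k^2)/\alpha\big)<|\rho|.\tag{10}$$
Let $u_n$ be the first point of the rise where $t\gamma(t)=s_n$. The $u_n$ are strictly decreasing. By (4) and (9), $u_n\in U_{k+1}$ exactly when $n$ is odd. So each $[u_{2i},u_{2i-1}]$ for which (10) holds at both indices contains a rise of $U_{k+1}$.

If $d=\infty$, then (10) holds for all large $n$, and $u_n\downarrow\alpha$. Every chosen rise of $U_k$ thus contains a sequence of disjoint rises of $U_{k+1}$ decreasing to its left endpoint.

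If $d=2\ell$, there are finitely many rises. The replacement changes $z_k$ by at most $4\delta$. By Lemma 1, for small $\delta$ each $\gamma(\alpha')$ retains at least half its former value, whatever the indices $j(n)$. We then choose $\vartheta$ so small that (10) holds for every rise and every $n\le d$. Each rise of $U_k$ now contains $\ell$ disjoint rises of $U_{k+1}$.

**Step 4: Conclusion.** The set $U_I$ is where predictor $I$ is selected, so the left endpoints of its rises are knots. When $d=\infty$, those constructed above have decreasing order type $\omega^{I-1}$. The left endpoints of the chosen rises of $U_k$ lie in $Z^{(I-k)}$, so $Z^{(I-2)}$ is infinite.

The final data have the form (5), with $c_2=z_2-\Sigma_{21}b$ and $c_k=z_k$ for $k\ge3$. These vectors have norms $\lambda_k$. Together with $c_1$ they are mutually orthogonal, because $\langle x,y\rangle=0$ at each step. Lemma 3 therefore covers FSL weights. ∎

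### Proof of Theorem 3

Write $\lambda=\lambda_H$ and $z=\Sigma\beta^\star+\nu$, where $\nu$ is centered Gaussian with covariance $N^{-1}\Sigma\otimes C$.

**Part 1.** Every knot is a zero of some $H_k$. Fix $k$, and let $\Pi$ project on the two leading eigenvectors of $C$. Condition on $(z_l)_{l\ne k}$ and on $z^\perp=z_k-\Pi z_k$. Then the curve $p=p_k$ is fixed, and $g=\Pi z_k$ has a planar density bounded by
$$\frac{N(\Sigma^{-1})_{kk}}{2\pi\sqrt{\kappa_1\kappa_2}},\qquad\text{where }(\Sigma^{-1})_{kk}\le\tfrac43.$$
Moreover,
$$H_k=\|g-\Pi p\|^2-\varrho,\qquad\varrho=\lambda^2-\|z^\perp\|^2+2\langle z^\perp,p\rangle-\|p\|^2+\|\Pi p\|^2.$$

Let $B$ be the maximum of $\|z^\perp\|$ and the $\|z_l\|$ with $l\ne k$, and put $V=2\mu B(1+2B/\lambda)^2$. Apply Lemma 4 to the problem without predictor $k$. The coefficients of $p$ along the $v_j$ have suprema with $\ell_2$ norm at most $B/3$, and variations with $\ell_2$ norm at most $V$. By Cauchy–Schwarz, $\operatorname{TV}\langle h,p\rangle\le\|h\|V$ for each fixed $h$, and $\operatorname{TV}(\|p\|^2)\le2BV/3$. Consequently
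$$\operatorname{TV}(\Pi p)\le2V,\qquad\operatorname{TV}(\varrho)\le4BV.$$

Partition a compact subinterval of $(0,\infty)$ into intervals $J$ with left endpoints $t_J$. Let $A_J$ and $A_J'$ be the variations of $\varrho$ and $\Pi p$ on $J$. At a zero of $H_k$ we have $\|g-\Pi p\|\le\lambda$. So a zero in $J$ forces
$$|H_k(t_J)|\le A_J+2\lambda A_J'+A_J'^2.$$
The set of $g$ satisfying $|H_k(t_J)|\le s$ has area at most $2\pi s$. Sum the resulting probability bounds over $J$ and let the mesh tend to zero. Then $\sum_JA_J'^2\to0$, and the number of zeros is at most the lower limit of the number of intervals containing one. By Fatou's lemma, and then exhausting $(0,\infty)$, the conditional expected number of zeros is at most
$$\frac{4N}{3\sqrt{\kappa_1\kappa_2}}(4B+4\lambda)V\le\frac{11\,\mu N\lambda^2}{\sqrt{\kappa_1\kappa_2}}(1+2B/\lambda)^4.$$

Finally, $B\le\frac54R\lambda+\max_i\|\nu_i\|$. The Gaussian bound $\mathrm E\exp\{N\|\nu_i\|^2/(4\operatorname{tr}C)\}\le\sqrt2$ and Assumption 2 give $\mathrm E\max_i\|\nu_i\|^4=O(\lambda^4)$. Taking expectations and summing over $k$ proves the claim.

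**Part 2.** Rescale so that $\lambda=1$. The problem splits over blocks, so consider one pair. We may assume that $\lfloor D_2\mu N/\operatorname{tr}C\rfloor\ge1$. Let $d$ be this integer plus one, and put $\xi^2=\kappa/d$ for a small absolute constant $\kappa$. Implied constants below are absolute.

**Step 1: The signal.** Let $e_0,\dots,e_d,f$ be distinct eigenfunctions, chosen in Step 2, and let $P_n$ project on $e_0,\dots,e_n$. Put
$$\bar z_1=2e_0+\xi\sum_{n=1}^de_n,\qquad m_n=\|P_n\bar z_1\|^2=4+n\xi^2,\qquad\psi_n=1-m_n^{-1/2}.$$
Define the coefficients of $\bar z_2$ on $e_0,\dots,e_d$ by
$$\langle\bar z_2,P_n\bar z_1\rangle=\frac\mu2\psi_nm_n-\frac{(-1)^n\xi^2}{2\psi_n},\qquad0\le n\le d.$$
The coefficient on $e_0$ is at most $1/2$ in absolute value. Consecutive right hand sides differ by $O(\xi^2)$, so the other coefficients are $O(\xi)$. For small $\kappa$ we can therefore add a multiple of $f$ to make $\|\bar z_2\|=1$. Then
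$$\|\bar z_2-\mu\psi_nP_n\bar z_1\|^2=1+(-1)^n\mu\xi^2.\tag{11}$$
Take $\beta^\star=\Sigma^{-1}\bar z$ on this block. Its coordinates lie in $\mathbb K$ and have norms at most $\frac43\sqrt{4+\kappa}<3$.

**Step 2: The errors.** For an integer $r$, take $e_0=v_{r+1}$ and $f=v_{r+2}$. Choose $e_1,\dots,e_d$ as singleton blocks in Lemma 2, with $B_0=\{1,\dots,r+2\}$ and $\zeta_n=1/r$. Put $t_n=s_{n+1}$ for $0\le n<d$.

Fix a realization of $\nu$ and let $r\to\infty$. By Lemma 1, replacing $\nu$ by its projection on $v_1,\dots,v_r$ changes $H_2(t_n)$ by $o(1)$. After this replacement, the errors are orthogonal to the signal. The value of $T_1$ for predictor 1 alone solves
$$\sum_j\Big(\frac{T_1z_{1j}}{1+T_1+t_na_j}\Big)^2=1.$$
The left side is increasing in $T_1$, and converges to $\{T_1/(1+T_1)\}^2(m_n+\|\nu_1\|^2)$. Hence
$$\frac1{1+T_1}\to\psi:=1-(m_n+\|\nu_1\|^2)^{-1/2}=\psi_n+O(\|\nu_1\|^2).$$
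Using (11),
$$H_2(t_n)\to\|\bar z_2-\mu\psi P_n\bar z_1\|^2+\|\nu_2-\mu\psi\nu_1\|^2-1=(-1)^n\mu\xi^2+O(\|\nu_1\|^2+\|\nu_2\|^2).$$

By Markov's inequality, $\|\nu_1\|^2+\|\nu_2\|^2\le4\operatorname{tr}(C)/N$ with probability at least $1/2$. Also $\mu\xi^2\ge\kappa\operatorname{tr}(C)/(2D_2N)$. For small $D_2$, the limits therefore alternate strictly in sign on this event. By Fatou's lemma, for all large $r$ there are at least $d-1$ knots in $[t_{d-1},t_0]$ with probability at least $1/4$.

Taking $r$ successively larger for the different pairs makes these intervals disjoint, since $t_0\le1/r$. Summing over the pairs completes the proof. ∎

### Proof of Theorem 4

**Lower bound.** With $d=2\ell$, the construction for Theorem 2 uses $(I-1)(2\ell+2)+1$ eigenfunctions and produces $\ell^{I-1}$ knots. Take
$$\ell=\Big\lfloor\frac{m-1}{2I-2}\Big\rfloor-1,$$
which is at least $m/(4I)$ when $m\ge8I$.

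**Upper bound.** Let $t_0$ be a knot with model $S$ of size $s$, so that $1\le s\le I-1$. By the proof of Theorem 2, part 1, there is $k\notin S$ such that $H_k^S(t,T(t))$ vanishes at $t_0$ but not identically. Thus $(t_0,T(t_0))$ is an isolated complex solution of $G=0$, $H_k^S=0$. All sums over $j$ now have $m$ terms.

Introduce $e\in\mathbb C^s$ and the polynomial $P_e(a)=a^s+e_1a^{s-1}+\dots+e_s$, and require
$$t^sP_e(a)=\det(\Sigma_{SS}+T+ta)\qquad\text{identically in }a.$$
For $t\ne0$ these $s$ equations determine $e$. They have degree one in $e$ and degree at most $s$ in $(t,T)$. By Cramer's rule,
$$\beta_{Sj}=\frac{\operatorname{adj}(\Sigma_{SS}+T+ta_j)\,z_{Sj}}{t^sP_e(a_j)}.$$
Multiply $T_i^2G_i$ and $H_k^S$ by $t^{2s}\prod_jP_e(a_j)^2$, which is nonzero at our solution. This gives $s+1$ polynomial equations of degree at most $2m$ in $e$ and at most $2s$ in $(t,T)$. Our solution remains isolated.

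We use the two-homogeneous Bézout theorem (Morgan and Sommese, 1987). It states that $n_1+n_2$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, with bidegrees at most $(d_i,d_i')$, have no more isolated solutions than the coefficient of $u^{n_1}v^{n_2}$ in $\prod_i(d_iu+d_i'v)$. Here this is the coefficient of $u^sv^{s+1}$ in $(u+sv)^s(2mu+2sv)^{s+1}$, which is at most
$$2^{s+1}\binom{2s+1}{s}m^ss^{s+1}\le2s(8sm)^s.$$
There are at most $I2^{I-1}$ pairs $(S,k)$, so $|Z|\le2I^2(16Im)^{I-1}$. ∎
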